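# Beyond the Square-Root Rule: The Exact Evaluation Effort for Human–Agent Teams with Dependent Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

A human–AI workflow must outperform both the human alone and the agent alone, and each baseline outcome costs a replay. Khosravi and Huo proved that a square-root rule spends an expected replay budget optimally among designs that replay the baselines independently and analyze them separately. We solve the problem over all adaptive designs and all tests. For any number of baselines, and any dependence among them, we find the exact leading-order number of tasks needed as the gaps and both error probabilities tend to zero. A three-stage procedure attains this number without knowing the gains. It pays for its own pilot, and it meets the level and the expected budget in finite samples under every distribution. With two baselines and constant costs, the square-root rule can need $1+c_{\max}/c_{\min}$ times as many tasks, even when it is given the true gains, and this factor is sharp. The improvement persists for independent baselines and equally hard comparisons.

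## 1 Introduction

**The deployment question.** A team that runs a coding agent under an engineer's supervision sees only the joint outcome. To learn whether either member would do as well alone, it must pay to replay tasks. Khosravi and Huo [1] posed the resulting design problem. Their Theorem 4.2 gives the replay probabilities that minimize the larger of two ratios of variance to squared gap. Their Proposition 4.1 converts that value into a sufficient number of tasks.

**What the square-root rule leaves open.** Their optimum is taken over a restricted class. One replay cannot help predict the other baseline, or decide whether a second replay is worth buying. Their objective is also a surrogate for joint power, as they note. We therefore ask:

> *Among all valid ways of spending the replay budget and analyzing the results, how few tasks suffice to establish that the workflow beats every baseline?*

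**Related work.** Two-phase designs and active inference choose when to buy one expensive measurement [2, 3, 4], including under maximin criteria for several parameters [5]. Other designs choose subsets of measurements [6, 7] or buy them in a fixed order [8]. Optimal labeling for a test of one mean is studied in [9, 10]. Under a strict sampling cap, adaptivity can help with nonconvex hypotheses [11], and a single instance-optimal algorithm need not exist [12]. None of these results gives the joint-power optimum for several dependent baselines.

We borrow several ideas. Our single-task plans are the sequential missingness mechanisms of [13]. The duality argument combines the information operator of [14] with design duality in the style of [15], and the change of measure follows [16, 17]. Improving an error exponent through a rarely used extra stage comes from almost-fixed-length testing [18]. Imposing the expected budget under every distribution parallels [19].

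**Contributions.** We make three contributions.

- **The exact effort.** We give a formula for the optimal number of tasks, with a lower bound against every adaptive procedure and a matching procedure. The task information may be continuous, and no smoothness or parametric model is assumed.
- **Finite-sample guarantees.** The procedure controls false claims and expected cost at every sample size for which it is defined. In [1], the level is asymptotic and the pilot is outside the budget.
- **A sharp comparison.** We find the worst-case loss of the square-root rule. It occurs even for uncorrelated baselines on which fixed-subset designs gain nothing.

**Paper organization.** Section 2 sets up the problem and Section 3 describes the procedure. Section 4 states the guarantees, and Section 5 measures the improvement. Appendix A contains the proofs.

## 2 Problem formulation

There are $K\ge2$ baselines; the case in [1] is $j\in\{H,A\}$. A task is $Z=(X,Y_1,\dots,Y_K)$ with law $P$. The recorded part $X=(W,T)$ lies in a standard Borel space and contains the workflow outcome $T$. All outcomes lie in $[0,1]$. For required improvements $\delta_j$, put

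$$D_j=T-Y_j,\qquad \Delta_j=\mathbb E D_j,\qquad \mu_j=\Delta_j-\delta_j .$$

We call $\mu_j$ the *gap* and assume $\operatorname{Var}D_j>0$. Revealing $Y_j$ has known cost $c_j(X)\ge0$, with $\sum_jc_j\le\bar c$ for a constant $\bar c>0$.

**Procedures.** A procedure sees $X_1,\dots,X_n$ from $n$ independent tasks. It reveals outcomes in any order, using everything seen so far and private randomness. It may then claim that all gaps are positive. It is *valid* if, for every task distribution,

- its expected total cost is at most $nB$, where $B>0$ is the budget per task; and
- its probability of claiming is at most $\alpha$ whenever some $\mu_j\le0$.

As in [1], the budget is an expectation. A *miss* is a failure to claim when all gaps are positive.

**Designs.** A *plan* handles a single task. From $X$, a random seed and the outcomes revealed so far, it chooses another baseline or stops. A *design* $e$ is a plan together with a bounded score $\psi\in\mathbb R^K$. The score is computed from the seed and the revealed data, and its average over the seed equals $D$ for every value of $Z$.

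Let $C(e)$ be the covariance of $\psi$ and let $\sigma_j^2(e)=C_{jj}(e)$. Let $\mathcal E_B$ be the set of designs with expected cost at most $B$. For $\lambda$ in the probability simplex $\Lambda$, define

$$S(\lambda)=\inf_{e\in\mathcal E_B}\sum_j\lambda_j\sigma_j(e),\qquad h(\lambda)=\inf_{e\in\mathcal E_B}\sqrt{\lambda^\top C(e)\lambda}. \tag{1}$$

The first is a weighted sum of standard deviations, and the second is the standard deviation of a weighted sum. Hence $h\le S$. With $z_x=\sqrt{2\log(1/x)}$ and target miss probability $\beta$, set

$$\boxed{\,n^\star=\sup_{\lambda\in\Lambda}\left(\frac{z_\alpha S(\lambda)+z_\beta h(\lambda)}{\lambda\cdot\mu}\right)^2.} \tag{2}$$

**The benchmark.** The designs of [1] replay baseline $j$ independently with probability $q_j$ and use an augmented inverse-probability score. Let $\kappa_j=\operatorname{Var}\mathbb E[D_j\mid X]$ and $s_j=\operatorname{Var}(Y_j\mid X)$. Give those designs the true gaps, the best predictors, all of $X$ and arbitrarily small floors. Their minimax value and task requirement are then

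$$V_{\rm sq}=\inf_{\sum_j\mathbb E[c_jq_j]\le B}\ \max_j\frac{\kappa_j+\mathbb E[s_j/q_j]}{\mu_j^2},\qquad n_{\rm sq}=(z_\alpha+z_\beta)^2V_{\rm sq}. \tag{3}$$

Here $q_j(X)\in[0,1]$ and $0/0=0$. The normal quantiles used in [1] are asymptotic to $z_\alpha$ and $z_\beta$.

**The regime.** Fix $P$, $B$ and the costs. Tasks follow laws $P_n$ with $dP_n/dP\to1$ uniformly, and the thresholds may depend on $n$. Let $\varepsilon_n,\alpha_n,\beta_n\to0$, with finite limits

$$\frac{\mu_j}{\varepsilon_n}\to d_j>0,\qquad \frac{z_{\alpha_n}}{\sqrt n\,\varepsilon_n}\to a,\qquad \frac{z_{\beta_n}}{\sqrt n\,\varepsilon_n}\to b,\qquad a+b>0. \tag{4}$$

Gaps are computed under $P_n$ and design quantities under $P$. This covers thresholds approaching fixed gains, and gains approaching fixed thresholds. Either $a$ or $b$ may be zero. We have

$$\frac{n^\star}{n}\to\Psi^2,\qquad \Psi=\sup_{\lambda\in\Lambda}\frac{aS(\lambda)+bh(\lambda)}{\lambda\cdot d}.$$

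## 3 Certify-or-Check

The procedure is tuned by an integer $L>\max(2,3\bar c/B)$, and requires $n\ge2L$. It uses neither the true gaps nor $\beta$.

**A menu of designs.** Let $r_O$ be the probability, given $Z$, that a plan reveals exactly the set $O$. It depends only on $(X,Y_O)$. Scores of the form $\psi_O(X,Y_O)$ are unbiased when

$$\sum_O r_O\psi_O=D. \tag{5}$$

Fix refining finite partitions of the space of $X$ that generate its Borel sets, and partition each outcome dyadically. The menu $\mathcal D_L$ consists of the following designs.

- Step probabilities and incomplete-pattern scores depend on the data only through level-$L$ cells, and are multiples of $2^{-L}$.
- Those scores have coordinates in $[-L,L]$.
- Complete replay has positive probability for every $Z$, and its score is solved from (5).

The menus are finite and nested. Let $M_L$ bound all score coordinates in $\mathcal D_L$.

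**Learning from a pilot.** Replay all baselines on $n_p=\lfloor n/L\rfloor$ tasks. A tilde marks a quantity computed under their empirical law. A menu design is *eligible* if its pilot cost is at most $B-3\bar c/L$. Define $\widetilde S$ and $\widetilde h$ by (1), using eligible designs and pilot covariances.

**Running a design.** A *run* applies one design, with fresh seeds, to the other $n'=n-n_p$ tasks. Outcomes already bought are reused for free. Let $\widehat\mu_j$ be the mean score minus $\delta_j$, and let $\widehat\sigma_j^2$ be the unbiased sample variance. Comparison $j$ *clears* if $\widehat\mu_j>\operatorname{rad}(\widehat\sigma_j)$, where

$$\operatorname{rad}(s)=s\sqrt{\frac{2\log(4/\alpha)}{n'}}+\frac{14M_L\log(4/\alpha)}{3(n'-1)}.$$

Also put $\tau^2=KL(M_L^2/n'+1/n_p)$.

**Algorithm 1 (Certify-or-Check).**

1. Collect the pilot.
2. *Certify.* If an eligible design satisfies $\widetilde\mu_j-\tau>\operatorname{rad}(\widetilde\sigma_j(e)+1/L)$ for every $j$, select it.
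3. *Check.* Otherwise let $\widetilde\lambda$ maximize $z_\alpha\widetilde S(\lambda)/\sqrt n-\lambda\cdot\widetilde\mu$ over $\Lambda$. Select a design attaining $\widetilde h(\widetilde\lambda)$.
4. Run the selected design. Claim if every comparison clears.
5. *Audit.* If there is no claim and $\max_j|\widehat\mu_j-\widetilde\mu_j|>\tau$, run for each $j$ the eligible design with least $\widetilde\sigma_j$. Claim if every comparison clears in its own run.

The procedure ends without a claim if no design is eligible, or if a run is about to cost more than $n(B-2\bar c/L)$.

Steps 2 and 3 explain the two terms of (2). A claim needs every bound to clear, which involves $S$. Giving up is safe once one weighted average of the gaps is confirmed to be too small, which involves only $h$. The audit repairs a misleading pilot.

## 4 Theoretical guarantees

We first describe the designs that replace the square-root rule. We then give the optimal effort and the finite-sample guarantees.

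For a matrix $\Gamma$ with $K$ columns, put

$$V_B(\Gamma)=\inf_{e\in\mathcal E_B}\operatorname{tr}\{\Gamma C(e)\Gamma^\top\}.$$

Then $h(\lambda)^2=V_B(\lambda^\top)$. By Cauchy–Schwarz, $S(\lambda)^2$ is the infimum of $V_B(\operatorname{diag}(\lambda_j/\sqrt{w_j}))$ over positive $w\in\Lambda$. Zero rows of $\Gamma$ may be deleted.

**Proposition 4.1 (Nested square-root rules).** *Let $K=2$, write $j'$ for the other baseline, and let $\Gamma$ have full row rank. Put $f=\Gamma(D-\Delta)$ and $f_0=\mathbb E[f\mid X]$. For a split $f-f_0=f^H+f^A$ into bounded functions with $\mathbb E[f^j\mid X]=0$, put*

$$m_j=\mathbb E[f^j\mid X,Y_j],\qquad v_j=\mathbb E[|f^j-m_j|^2\mid X,Y_j].$$

*Then*

$$V_B(\Gamma)=\mathbb E|f_0|^2+\inf\sum_j\mathbb E\left[\frac{|m_j|^2}{p_j}+\frac{v_j}{u_j}\right]. \tag{6}$$

*This convex program ranges over splits and over $0\le u_j(X,Y_j)\le p_j(X)$, subject to $p_H+p_A\le1$ and $\sum_j\mathbb E[c_jp_j+c_{j'}u_j]\le B$. For a fixed split, positive costs and budget multiplier $\eta>0$, a minimizer of the Lagrangian satisfies, wherever $p_j>0$,*

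$$u_j=\min\left\{p_j,\sqrt{\frac{v_j}{\eta c_{j'}}}\right\},\qquad p_j=\sqrt{\frac{\mathbb E[|m_j|^2+(v_j-\eta c_{j'}p_j^2)_+\mid X]}{\eta c_j+\nu}}, \tag{7}$$

*where $\nu(X)\ge0$ is the multiplier for $p_H+p_A\le1$.*

Baseline $j$ is replayed first with probability $p_j$. The other follows with probability $u_j/p_j$, which depends on the first outcome.

**Theorem 4.2 (The exact evaluation effort).** *Assume (4), with arbitrary dependence among the outcomes.*

1. *If $\lim n^\star/n<1$, then for every sufficiently large fixed $L$, Algorithm 1 misses with probability at most $\beta_n$ for all large $n$.*
2. *If $\lim n^\star/n>1$, every sequence of valid procedures misses with probability greater than $\beta_n$ for all large $n$. This includes procedures designed with knowledge of $P_n$.*

Thus (2) is both necessary and sufficient, and knowing the distribution in advance does not improve the leading constant.

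**Theorem 4.3 (Finite-sample validity).** *Algorithm 1 is valid, with the pilot included in its cost. Under every distribution, it spends more than $nB$ with probability at most $1/L$. It never spends more than $(K+1)nB$.*

As in [1], the decision is an intersection–union test [20], so the level needs no correction for $K$.

## 5 Results

We compare $n^\star$ with $n_{\rm sq}$ analytically.

### 5.1 How much can the square-root rule lose?

**Intuition.** A cheap replay can reveal which tasks deserve an expensive one. This can happen even when it says nothing about the expensive outcome's mean.

**Setting.** Let $V^\star=\inf_{e\in\mathcal E_B}\max_j\sigma_j^2(e)/\mu_j^2$. This is the objective of [1], minimized over all designs. For positive costs, put

$$\rho=\sum_j\operatorname*{ess\,sup}\frac{c_j(X)}{\min_kc_k(X)}.$$

**Proposition 5.1.** *We have $\sqrt{V^\star}=\sup_\lambda S(\lambda)/(\lambda\cdot\mu)$ and*

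$$n^\star\le(z_\alpha+z_\beta)^2V^\star\le n_{\rm sq}\le\rho\,n^\star.$$

*For any constant positive costs and $B\le\min_jc_j$, there are instances on which $V_{\rm sq}/V^\star$ is arbitrarily close to $\rho$. On these instances $n_{\rm sq}/n^\star$ is also close to $\rho$, for all $\alpha,\beta$. Their baselines are uncorrelated, and no design that chooses its replay subset before seeing the baseline outcomes improves on $V_{\rm sq}$.*

**Finding.** For two baselines with constant costs, the sharp factor is $1+c_{\max}/c_{\min}$. At the five-to-one cost ratio used in [1], it is six.

### 5.2 Is anything gained when the baselines are independent?

**Intuition.** Independence removes the value of a first replay as a predictor. It does not remove the difference between certifying and checking.

**Setting.** Suppose the $Y_j$ are independent given $X$.

**Proposition 5.2.** *The infima in (1) are unchanged when restricted to the independent-replay designs of (3). Suppose also that $X$ is constant, $B\le\min_jc_j$, and $s_jc_j/\mu_j^2=k$ for every $j$. Then*

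$$n^\star=\frac kB(\sqrt K\,z_\alpha+z_\beta)^2,\qquad n_{\rm sq}=\frac{Kk}{B}(z_\alpha+z_\beta)^2.$$

**Finding.** For two equally hard comparisons, $n^\star/n_{\rm sq}=(1+\sqrt2)^2/8\approx0.73$ when $\alpha=\beta$. The ratio tends to $1/2$ as $z_\alpha/z_\beta\to0$. This balanced case is the one in which [1] reports no advantage over Neyman allocation.

### 5.3 Scope conditions

If $\alpha$ is fixed and $\beta\to0$, part 1 of Theorem 4.2 holds unchanged. Part 2 then holds with $n^\star$ computed at budget $B/(1-\alpha)$; see Appendix A.5.

If the budget is a strict cap, part 2 still applies. Our proof of part 1 does not, because the audit occasionally exceeds $nB$. The saving in Section 5.1 needs no audit, since a single design achieves it.

## 6 Conclusion

Two design problems determine the effort needed to show that a workflow beats all its baselines. One minimizes a weighted sum of standard deviations, and the other minimizes the standard deviation of a weighted sum. Formula (2) combines them, and no valid procedure improves on it to leading order.

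**Limitations.** We do not determine the optimum when both error probabilities stay fixed, or under a strict cap. The menus are large and the confidence radii are conservative. We make no claim about running time or about the savings at small sample sizes.

## A Proofs

Write $\varepsilon=\varepsilon_n$ and $N=n\varepsilon^2$. By (4), $N\to\infty$ and $N=o(n)$. Vector inequalities are coordinatewise.

### A.1 Three facts about designs

**Lemma A.1.**

- **(a)** *For $0<t\le1$, any design $e$ can be thinned to $t$ times its cost, with covariance $C(e)/t$.*
- **(b)** *Let $a\ge0$ and $x\in\mathbb R^K$. If no $e\in\mathcal E_B$ has $x>a\sigma(e)$, then $\lambda\cdot x\le aS(\lambda)$ for some $\lambda\in\Lambda$.*
- **(c)** *For $e\in\mathcal E_B$ and $\gamma>0$, some menu design has cost below $B$ and covariance at most $C(e)+\gamma\,\mathrm{Id}$ in the semidefinite order.*

*Proof.* (a) With probability $t$, apply $e$ and report $\Delta+(\psi-\Delta)/t$. Otherwise report $\Delta$.

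(b) Apply $e$ with probability $p$ and $e'$ otherwise. In coordinate $j$, report $\Delta_j+w_j(\psi_j-\Delta_j)/p$ or $\Delta_j+(1-w_j)(\psi'_j-\Delta_j)/(1-p)$, respectively. This score is unbiased. The best $w_j$ gives standard deviation

$$\left(\frac p{\sigma_j^2(e)}+\frac{1-p}{\sigma_j^2(e')}\right)^{-1/2}\le p\,\sigma_j(e)+(1-p)\sigma_j(e').$$

Hence $\{y:y>a\sigma(e)\text{ for some }e\in\mathcal E_B\}$ is open, convex and upward closed. A hyperplane separating $x$ from it has a nonnegative normal, which gives $\lambda$.

(c) Thin $e$ slightly. Then, with a small probability $\omega$, replace it by the design that replays $1,\dots,K$ in order and reports $D$. The cost stays below $B$, and the covariance changes arbitrarily little. Average the score over seeds given $Z$ and the revealed set. This yields bounded scores $\psi_O(X,Y_O)$ satisfying (5), and does not increase the covariance.

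Now average the step probabilities and incomplete scores over level-$L$ cells, and round them down. Stopping receives the leftover probability. These approximations converge almost surely by martingale convergence. For large $L$, each step along $1,\dots,K$ retains probability at least $\omega/2$; impose the same on null cells. The complete score solved from (5) is therefore uniformly bounded and converges too. Bounded convergence gives convergence of the cost and covariance. $\square$

### A.2 Proof of Proposition 4.1

Take a design and put $\phi=\Gamma(\psi-\Delta)$. Let $F$ be the first baseline replayed, with $F=0$ for none. Given $X$, it is independent of the baseline outcomes. Let $p_j=\Pr(F=j\mid X)$, let $q_j(X,Y_j)$ be the probability of continuing, and set $u_j=p_jq_j$. Define

$$\bar\phi=\mathbb E[\phi\mid X,F],\qquad f^j=p_j\,\mathbb E[\phi-\bar\phi\mid Z,F=j].$$

Unbiasedness shows that this is a split. Jensen's inequality gives $\mathbb E|\bar\phi|^2\ge\mathbb E|f_0|^2$.

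Condition on $(X,Y_j,F=j)$. The mean of $\phi-\bar\phi$ is $m_j/p_j$. Its seed average $f^j/p_j$ depends on $Y_{j'}$ only through the continuation branch. That branch therefore has total variance at least $v_j/u_j^2$, and the conditional second moment is at least

$$|m_j|^2/p_j^2+q_jv_j/u_j^2.$$

Multiply by $p_j$, sum over $j$, and use $\mathbb E|\phi|^2=\mathbb E|\bar\phi|^2+\mathbb E|\phi-\bar\phi|^2$. This proves "$\ge$" in (6).

Conversely, take a feasible point and replace $(p_j,u_j)$ by $(1-\omega)(p_j,u_j)+\omega(1/2,1/2)$. The bounded score

$$\phi=f_0+\sum_j\left\{\frac{\mathbf 1\{F=j\}}{p_j}m_j+\frac{\mathbf 1\{F=j,\text{ continue}\}}{u_j}(f^j-m_j)\right\}$$

is unbiased for $f$, and its second moment is the expression in (6). Let $\psi^0$ be the inverse-probability score for $D$ based on complete replays, and let $\Gamma^+$ be a right inverse of $\Gamma$. Then

$$\psi=\psi^0+\Gamma^+\{\phi-\Gamma(\psi^0-\Delta)\}$$

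is unbiased for $D$ and satisfies $\Gamma(\psi-\Delta)=\phi$. The cost is at most $B+\omega\bar c$. Thin it to $B$ and let $\omega\to0$.

Finally, minimizing $v_j/u_j+\eta c_{j'}u_j$ over $u_j\le p_j$ gives the first formula in (7). The minimum has derivative $-(v_j/p_j^2-\eta c_{j'})_+$ in $p_j$. Stationarity in $p_j$ gives the second formula. $\square$

### A.3 Proof of Theorem 4.2, part 1

Suppose $\Psi<1$.

**A finite list of designs.** For each $\lambda\in\Lambda$, some $e,e'\in\mathcal E_B$ satisfy

$$a\lambda\cdot\sigma(e)+b\sqrt{\lambda^\top C(e')\lambda}<\lambda\cdot d.$$

This condition is open in $\lambda$. By compactness, finitely many pairs cover $\Lambda$, with a common slack $4\gamma>0$.

By Dickson's lemma, every subset of $\mathbb N^K$ has finitely many minimal elements. Apply it to the vectors $\lceil a\sigma(e)/\gamma\rceil$, and add one design for each minimal element to the list. Every $e\in\mathcal E_B$ then has a listed $e^\circ$ with $a\sigma_j(e^\circ)\le a\sigma_j(e)+\gamma$ for all $j$.

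**Good pilots.** Call a probability *negligible* if it is $o(\exp(-tN))$ for every fixed $t$. Fix $L$ and apply Hoeffding's inequality at accuracy $\sqrt\varepsilon$. Outside a negligible event, the pilot costs and covariances of all menu designs are within $o(1)$ of their values under $P$. Call such pilots good.

Given a good pilot, the same holds for the empirical cost and variances of each run. In particular, the probability that a run reaches its cost limit is negligible.

Apply Lemma A.1(c) to the finite list, and take $L$ large. For large $n$, uniformly over good pilots, we obtain three properties.

- **(A)** For every $\lambda$, $\ a\widetilde S(\lambda)+b\widetilde h(\lambda)\le\lambda\cdot d-3\gamma$. Also $\widetilde h\le h_0$ for a constant $h_0$ independent of $L$.
- **(B)** Every $e\in\mathcal E_B$ has an eligible $e'$ with $\operatorname{rad}(\widetilde\sigma_j(e')+1/L)+\tau\le\varepsilon\{a\sigma_j(e)+2\gamma\}$ for all $j$.
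- **(C)** $\widetilde S\ge S-o(1)$ uniformly on $\Lambda$.

For (B), use $\tau=o(\varepsilon)$ and, for bounded $s$,

$$\operatorname{rad}(s)=\varepsilon\{as\sqrt{L/(L-1)}+o(1)\}.$$

Property (C) holds because eligible designs have true cost at most $B$.

**A tail bound.** Condition on a good pilot. Take any $\lambda\in\Lambda$ and run a design attaining $\widetilde h(\lambda)$. The variables $\lambda\cdot(\psi-\delta)$ are bounded and i.i.d., with mean $\varepsilon\{\lambda\cdot d+o(1)\}$ and variance $\widetilde h(\lambda)^2+o(1)$. Bernstein's inequality gives

$$\Pr\left[\lambda\cdot\widehat\mu\le\varepsilon\{\lambda\cdot d-b\widetilde h(\lambda)-\gamma/2\}\right]\le\exp\left[-\frac N2\left\{\Big(1-\frac1L\Big)\Big(b+\frac{\gamma}{2h_0}\Big)^2-o(1)\right\}\right]. \tag{8}$$

For large $L$ this is $o(\beta_n)$, because $\beta_n=\exp\{-N(b^2+o(1))/2\}$.

**The audit.** Define the audit runs whether or not they are performed. At the $j$th vertex of $\Lambda$, both $\widetilde S$ and $\widetilde h$ equal the least eligible $\widetilde\sigma_j$. For large $L$, the radius in that run is at most $\varepsilon(a\widetilde\sigma_j+\gamma)$ outside a negligible event. By (A) and (8), the audit would fail with probability $o(\beta_n)$.

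It remains to bound misses on which $\max_j|\widehat\mu_j-\widetilde\mu_j|\le\tau$.

**The certify branch.** Here $\widehat\mu_j>\operatorname{rad}(\widetilde\sigma_j+1/L)$ for every $j$. All comparisons therefore clear outside a negligible event.

**The check branch.** By (B), no $e\in\mathcal E_B$ satisfies $\widetilde\mu/\varepsilon-2\gamma\mathbf 1>a\sigma(e)$. Lemma A.1(b) gives a $\lambda$ with $\lambda\cdot\widetilde\mu/\varepsilon\le aS(\lambda)+2\gamma$. By (C), the choice of $\widetilde\lambda$, and then (A),

$$\widetilde\lambda\cdot\widetilde\mu/\varepsilon\le a\widetilde S(\widetilde\lambda)+2\gamma+o(1)\le\widetilde\lambda\cdot d-b\widetilde h(\widetilde\lambda)-\gamma+o(1).$$

Agreement within $\tau=o(\varepsilon)$ now implies the event in (8) at $\widetilde\lambda$. The total miss probability is $o(\beta_n)$. $\square$

### A.4 Two lemmas for the lower bound

For a plan $\pi$ and a vector function $g(Z)$ with mean zero under $P$, define

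$$I(\pi,g)=\sum_O\mathbb E\big[r_O\,|\mathbb E(g\mid X,Y_O)|^2\big],\qquad I_B(g)=\sup_{\operatorname{cost}(\pi)\le B}I(\pi,g).$$

**Lemma A.2 (A direction that is hard for every plan).** *If $t<V_B(\Gamma)^{1/2}$, some bounded mean-zero $g$ satisfies $I_B(g)\le1$ and $\mathbb E[g\cdot\Gamma D]>t$.*

*Proof.* If $t<0$, take $g=0$. Otherwise put $\mathcal F(\pi,g)=2\mathbb E[g\cdot\Gamma D]-I(\pi,g)$, with $g$ ranging over bounded mean-zero functions.

Fix $\pi$ of cost at most $B$. Mix in complete replay with probability $\omega$ to obtain $\pi_\omega$. Its operator

$$\mathcal Mu=\sum_Or_O\,\mathbb E[u\mid X,Y_O]$$

is bounded and self-adjoint on $L^2(P)$, with $\mathcal M\succeq\omega\,\mathrm{Id}$ and $\mathcal M1=1$. Thus $u=\mathcal M^{-1}(D-\Delta)$ exists coordinatewise and has mean zero. The scores $\psi_O=\Delta+\mathbb E[u\mid X,Y_O]$ satisfy (5) almost surely, and

$$\operatorname{tr}(\Gamma C\Gamma^\top)=\langle\Gamma u,\mathcal M\Gamma u\rangle=\sup_g\mathcal F(\pi_\omega,g)\le\frac{\sup_g\mathcal F(\pi,g)}{1-\omega}.$$

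The last step uses $I(\pi_\omega,g)\ge(1-\omega)I(\pi,g)$.

Truncate the incomplete scores and solve (5) for the complete one. This gives bounded, exactly unbiased scores that converge in $L^2$. Thin the cost from $B+\omega\bar c$ to $B$, and let $\omega\to0$. We obtain $\sup_g\mathcal F(\pi,g)\ge V_B(\Gamma)$ for every feasible $\pi$.

Represent a plan by the probabilities $p_o$ that its replays begin with the ordered list $o$. Each $p_{oj}$ is a nonnegative function of $(X,Y_o)$, with $p_\emptyset=1$ and $\sum_{j\notin o}p_{oj}\le p_o$. Conversely, the ratios $p_{oj}/p_o$ define a plan. With the cost constraint, these families form a closed, bounded, convex subset of a product of $L^2$ spaces. This set is weakly compact, and $\mathcal F$ is affine and weakly continuous on it.

Fan's minimax theorem [21] exchanges minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set, and concave in its other argument. Hence some $g$ has

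$$2\mathbb E[g\cdot\Gamma D]>t^2+I_B(g)\ge2t\sqrt{I_B(g)}.$$

This $g$ is nonzero. Since complete replay with some positive probability is feasible, $I_B(g)>0$. Divide $g$ by $\sqrt{I_B(g)}$. $\square$

For bounded $u$ with mean zero under $P$, let $P_n^u$ have density $1-\varepsilon(u-\mathbb E_{P_n}u)$ relative to $P_n$. Its gaps are

$$\varepsilon\{d_j-\mathbb E[uD_j]+o(1)\}. \tag{9}$$

An *item* is the revelation of one $X_i$ or one outcome, so there are at most $(K+1)n$ items. A task's *state* is its revealed data. For an item, let $G$ and $G'$ be the conditional means of $g$ under $P$, given that task's state before and after the item. Put

$$\iota(g)=\mathbb E[|G'-G|^2\mid\text{state before}],\qquad J(g)=\frac1n\sum_{\text{items}}\iota(g).$$

The quantity $J$ is additive over the coordinates of $g$, and $J(tg)=t^2J(g)$.

**Lemma A.3 (Information in an adaptive transcript).** *Let $u,u',g$ be bounded and mean zero. For any sequence of procedures, the following hold under $P_n^u$.*

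- **(a)** *The transcript's log likelihood ratio of $P_n^u$ against $P_n^{u'}$ is $\frac N2\{J(u-u')+o_p(1)\}$.*
- **(b)** *For fixed $B'>0$, on the event that total cost is at most $nB'$, we have $J(g)\le I_{B'}(g)+o_p(1)$.*

*Proof.* Tasks are independent, and choices use only the past. The conditional law of the next item is therefore its law given its own task's state. The procedure's choice probabilities cancel from likelihood ratios.

(a) Relative to $P_n$, an item has conditional density $(1-\varepsilon U')/(1-\varepsilon U)$. Here $U,U'$ are the $P_n$-conditional means of the centered $u$ before and after the item. Each log-ratio increment is thus $O(\varepsilon)$. By Taylor expansion, its conditional mean is $\frac{\varepsilon^2}{2}\{\iota(u-u')+o(1)\}$, uniformly. The martingale remainder has variance $O(N)$, so it is $o_p(N)$.

(b) The function $B\mapsto I_B(g)$ is concave and nondecreasing. A supergradient $\eta\ge0$ at $B'$ gives, for every plan,

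$$I(\pi,g)-\eta\operatorname{cost}(\pi)\le I_{B'}(g)-\eta B'.$$

On states that include $X$, define by backward induction

$$\Phi=\max\Big\{0,\ \max_{j\text{ unrevealed}}\big(\iota_j(g)-\eta c_j+\mathbb E[\Phi(\text{state after revealing }j)\mid\text{state}]\big)\Big\}.$$

For the empty state, put $\Phi_0=\mathbb E|\mathbb E(g\mid X)|^2+\mathbb E\Phi(X)$. Martingale increments are orthogonal, so the maximizing plan has $I(\pi,g)-\eta\operatorname{cost}(\pi)=\Phi_0$. Thus $\Phi_0\le I_{B'}(g)-\eta B'$.

Every item, with cost $c$, satisfies

$$\iota(g)-\eta c\le\Phi(\text{before})-\mathbb E[\Phi(\text{after})\mid\text{before}].$$

Sum over items, telescope within each task, and use $\Phi\ge0$ at the final states:

$$nJ(g)-\eta\,(\text{total cost})\le n\Phi_0+\sum_{\text{items}}\big\{\Phi(\text{after})-\mathbb E[\Phi(\text{after})\mid\text{before}]\big\}.$$

The summands are bounded. Their conditional means under $P_n^u$ are uniformly $o(1)$, because $dP_n^u/dP\to1$ uniformly. The last sum is therefore $o_p(n)$, which proves (b). $\square$

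### A.5 Proof of Theorem 4.2, part 2

Suppose $\Psi>1$, and suppose valid procedures miss with probability at most $\beta_n$ along a subsequence. By Lemma A.1(a), we can choose $B'>B$, $\lambda\in\Lambda$ and $(a',b')=\theta(a,b)$ with $0<\theta<1$, such that

$$\lambda\cdot d<a'S'(\lambda)+b'h'(\lambda).$$

Here $S'$ and $h'$ are the quantities (1) at budget $B'$.

**An intermediate law.** Lemma A.2, with $\Gamma=\lambda^\top$, gives a scalar $g$ with $I_{B'}(g)\le1$ such that

$$x_j=d_j-b'\mathbb E[gD_j]\qquad\text{satisfies}\qquad\lambda\cdot x<a'S'(\lambda).$$

Let $Q=P_n^{b'g}$, and let $E$ be the event that total cost is at most $nB'$. The expected budget holds under $Q$, so Markov's inequality gives

$$Q(E)\ge1-B/B'>0. \tag{10}$$

We show that both decisions have vanishing probability on $E$.

**Not claiming.** If $b=0$, then $Q=P_n$ and $Q(\text{no claim})\le\beta_n\to0$. Otherwise take $b'<b''<b$. By Lemma A.3, the log likelihood ratio of $Q$ against $P_n$ is at most $Nb''^2/2$ on $E$, apart from an event of probability $o(1)$. Hence

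$$Q(E\cap\text{no claim})\le\beta_n\exp(Nb''^2/2)+o(1)\to0.$$

**Claiming.** If some $x_j<0$, then (9) makes $Q$ a null distribution, and $Q(\text{claim})\le\alpha_n\to0$.

Otherwise $x\ge0$, which forces $a'>0$. Choose $y>x$ with $\lambda\cdot y<a'S'(\lambda)$. Every design in $\mathcal E_{B'}$ satisfies

$$\max_j\frac{a'\sigma_j(e)}{y_j}\ge\frac{a'S'(\lambda)}{\lambda\cdot y}>1.$$

The attainable variance vectors form a convex set, since a coin flip between designs averages their covariances. Separation therefore gives $w\in\Lambda$ with

$$V_{B'}\big(\operatorname{diag}(a'\sqrt{w_j}/y_j)\big)>1.$$

Lemma A.2 now gives $k=(k_1,\dots,k_K)$ with $I_{B'}(k)\le1$ and $\sum_j\sqrt{w_j}\,t_j>1$, where $t_j=a'\mathbb E[k_jD_j]/y_j$. By Cauchy–Schwarz, $\sum_jt_j^2>1$.

For each $t_j\ne0$, put

$$Q_j=P_n^{\,b'g+a'k_j/t_j}.$$

By (9), its $j$th gap is $\varepsilon\{x_j-y_j+o(1)\}<0$, so $Q_j$ is null. The log likelihood ratio of $Q$ against $Q_j$ is

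$$\frac N2\{a'^2J(k_j)/t_j^2+o_p(1)\}.$$

On $E$, Lemma A.3(b) gives $\sum_jJ(k_j)\le1+o_p(1)$. Apart from an event of probability $o(1)$, some such $j$ therefore has $J(k_j)\le t_j^2$. For $a'<a''<a$, a union bound and validity give

$$Q(E\cap\text{claim})\le K\alpha_n\exp(Na''^2/2)+o(1)\to0.$$

Thus $Q(E)\to0$, contradicting (10). $\square$

**Fixed level.** If $\alpha$ is fixed, then $a=0$, and Appendix A.3 applies unchanged. For the lower bound, start from budget $B/(1-\alpha)$ and take $B'$ slightly larger. Then $\lambda\cdot x<0$, so $Q$ is null and $Q(E)\le\alpha+o(1)$. This contradicts $Q(E)\ge1-B/B'>\alpha$.

### A.6 Proof of Theorem 4.3

We use the empirical Bernstein inequality [22, Theorem 4]. For $m\ge2$ i.i.d. variables in $[0,1]$ with unbiased sample variance $\widehat V$, the sample mean exceeds the true mean by more than

$$\sqrt{\frac{2\widehat V\log(2/\zeta)}m}+\frac{7\log(2/\zeta)}{3(m-1)}$$

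with probability at most $\zeta$.

Define every run in full, even if it is halted or never performed. Given the pilot, its design is fixed, and its scores are i.i.d. and unbiased with coordinates in $[-M_L,M_L]$. If $\mu_j\le0$, comparison $j$ therefore clears in a given run with probability at most $\alpha/2$. A claim requires it to clear in the main run or in its own audit run. This proves the level.

Under every distribution, conditional unbiasedness gives

$$\mathbb E(\widehat\mu_j-\widetilde\mu_j)^2\le M_L^2/n'+1/n_p.$$

By Chebyshev's inequality and a union bound, the audit occurs with probability at most $1/L$. It costs at most $n\bar c$, because no outcome is bought twice. The expected total cost is at most

$$n\bar c/L+n(B-2\bar c/L)+n\bar c/L=nB.$$

Without an audit, the total is at most $nB$. The audit adds $K$ runs, each costing at most $nB$. $\square$

### A.7 Proof of Proposition 5.1

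**The inequalities.** The definitions give $h(\lambda)\le S(\lambda)\le\sqrt{V^\star}\,\lambda\cdot\mu$. Lemma A.1(b), with $a=1$ and $x=\sqrt{V^\star}\mu$, gives the stated identity. The designs of [1] belong to $\mathcal E_B$, so $V^\star\le V_{\rm sq}$.

For any design, let $R$ indicate that something is replayed, and put $p(X)=\Pr(R=1\mid X)$. Then $\mathbb E[p\min_kc_k]\le B$. Unbiasedness gives

$$D_j-\mathbb E[D_j\mid X]=p\{\mathbb E[\psi_j\mid Z,R=1]-\mathbb E[\psi_j\mid X,R=1]\}.$$

Hence $\operatorname{Var}(\psi_j\mid X)\ge p\operatorname{Var}(\psi_j\mid X,R=1)\ge s_j/p$, and $\sigma_j^2\ge\kappa_j+\mathbb E[s_j/p]$.

For each $j$, take a design that nearly minimizes $\sigma_j$, and call its replay probability $p_j$. The rules $q_j=p_j/\rho$ are jointly feasible in (3). Their variances are at most $\rho$ times those of the chosen designs. Evaluating (2) at the vertices of $\Lambda$ gives $n_{\rm sq}\le\rho n^\star$.

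**Sharpness.** Let $X$ be constant, and let all gaps equal $\mu_0$. With probability $1-\theta$, every $Y_j$ equals $1/2$. Otherwise the $Y_j$ are independent fair draws from $\{0,1\}$. They are uncorrelated, with variance $s=\theta/4$. Writing $c_\Sigma=\sum_jc_j$, we have $V_{\rm sq}=sc_\Sigma/(B\mu_0^2)$.

Replay the cheapest baseline with probability $p=B/(c_{\min}+2\theta c_\Sigma)$. Then replay all the others with probability $q$, where $q=\theta$ if its outcome is $1/2$ and $q=1$ otherwise. The expected cost is at most $B$. The score

$$\psi_j=T-\tfrac12-\frac{\mathbf 1\{\text{complete replay}\}}{pq}\,(Y_j-\tfrac12)$$

is unbiased for every $Z$ and has variance $s/p$. Thus

$$V_{\rm sq}/V^\star\ge\frac{c_\Sigma}{c_{\min}+2\theta c_\Sigma}\to\rho\qquad(\theta\to0).$$

Finally, suppose the replay indicators $R_j$ are independent of the outcomes, with means $q_j$. Since $\mathbb E[Y_j\mid Y_{-j}]=1/2$, any unbiased score satisfies

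$$s=\big|\mathbb E[(\psi_j-\Delta_j)R_j(Y_j-\tfrac12)]\big|\le\sigma_j\sqrt{q_js}.$$

So $\sigma_j^2\ge s/q_j$, and such designs cannot improve on (3). $\square$

### A.8 Proof of Proposition 5.2

Take any design in $\mathcal E_B$, with replay indicators $R_j$. For $0<\omega<1$, put

$$q_j=\mathbb E[R_j\mid X],\qquad w_j=1/\max(q_j,\omega),\qquad \xi_j=Y_j-\mathbb E[Y_j\mid X].$$

Neither $R_j$ nor $(1-R_j)\psi$ depends on $Y_j$. Conditional independence therefore gives

$$\mathbb E[(\lambda\cdot\psi)w_jR_j\xi_j]=-\lambda_j\mathbb E[w_js_j].$$

Given $X$, the variables $R_j\xi_j$ have mean zero and variance $q_js_j$. They are also orthogonal: split $\{R_j=R_k=1\}$ according to which is replayed last, and integrate out that outcome.

Set $\phi=\lambda\cdot\mathbb E[D\mid X]-\sum_j\lambda_jw_jR_j\xi_j$. Since $q_jw_j\le1$,

$$\operatorname{Var}(\lambda\cdot\psi)\ge2\operatorname{Cov}(\lambda\cdot\psi,\phi)-\operatorname{Var}\phi\ge\operatorname{Var}(\lambda\cdot\mathbb E[D\mid X])+\sum_j\lambda_j^2\,\mathbb E[w_js_j].$$

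The right side is the variance under independent replay with probabilities $1/w_j$. That design does not depend on $\lambda$ and costs at most $B+\omega\bar c$. Scale its probabilities by $B/(B+\omega\bar c)$ and let $\omega\to0$. This proves the first claim.

In the balanced case, put $\ell_j=\lambda_j\mu_j$. The constraints $q_j\le1$ follow from $B\le\min_jc_j$. Optimizing the budget shares by Hölder's inequality gives

$$h(\lambda)=\sqrt{k/B}\sum_j\ell_j,\qquad S(\lambda)=\sqrt{k/B}\,\Big(\sum_j\ell_j^{2/3}\Big)^{3/2}\le\sqrt{Kk/B}\sum_j\ell_j.$$

Equality holds when all $\ell_j$ agree, which gives $n^\star$. Equal budget shares solve (3) and give $n_{\rm sq}$. $\square$
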